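\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\GC}{GC}
\DeclareMathOperator{\PI}{PI}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Emp}{\widehat{\mathcal{R}}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Capacity-free Generalization Bounds for Trained Networks\\ via Geometric Complexity}
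\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric complexity of a neural network is the mean squared norm of its input Jacobian on the training set. It tracks the generalization gap in experiments. Munn, Dherin and Gonzalvo proposed that it bounds this gap, whatever the architecture, when the data satisfy a Poincar\'e inequality. No such bound can hold for all networks at once.

We prove that such bounds do hold for trained networks. A finite-difference form of the geometric complexity, together with a margin loss, bounds the test error of minimum-norm interpolators, random interpolators, and global minimizers of the hinge loss with an arbitrary regularizer. For a draw from a Bayesian posterior with an arbitrary prior, the geometric complexity itself bounds the gap, at a rate that is optimal on spheres and tori of every dimension. The bounds contain no parameter count, no weight norm and no divergence from the prior.
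\end{abstract}

\section{Introduction}

A network that is large enough to fit random labels can still predict well when it is trained on true ones \cite{zhang}. A bound that accounts for this has to examine the network that training produced. Most bounds do so through a capacity term, such as a product of weight norms \cite{bft} or the divergence of a posterior from its prior. These terms depend on the parametrization, and they can be large when the test error is small.

Experiments point to a quantity that depends only on the function computed. The mean squared norm of the input Jacobian, named the geometric complexity in \cite{dherin}, tends to be small for networks that generalize and large for networks that memorize \cite{novak,munn}. Munn, Dherin and Gonzalvo \cite{munn} proposed an explanation. If the data satisfy a Poincar\'e inequality, then the margin loss and the margin-normalized geometric complexity should bound the test error, with no reference to the architecture. They state this for all networks simultaneously. In that form it is false, because a network can memorize its sample with bumps whose gradients are almost never seen (Section \ref{sec:bumps}).

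The question raised by their experiments remains. Does the geometric complexity bound the test error of the networks that training selects, even when the model class is rich enough to contain those bumps?

\subsection{Contributions}

We answer this positively for the two standard idealizations of training. A \emph{minimizer} minimizes the training loss plus a regularizer. A \emph{posterior draw} is sampled from a prior reweighted by the exponential of minus the training loss. The architecture, the regularizer and the prior are arbitrary.

The reason is as follows. A bump network hides its gradients by centering a flat region on each training point. A rule that sees the sample only through the loss cannot do this centering. If it memorizes, then a share of the training points lands on or next to the slopes, where the geometric complexity detects them.

\begin{itemize}
\item Theorem \ref{thm:general} bounds the generalization gap by the sensitivity of the training loss to one random perturbation of each training example. Apart from this sensitivity, the bound depends only on the spectrum of the perturbation.
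\item Theorem \ref{thm:margin} is the resulting multiclass margin bound. Theorem \ref{thm:variants} gives versions for additive Gaussian noise and for labels on which nothing is assumed.
\item Theorem \ref{thm:bayes} bounds the gap of a posterior draw by the geometric complexity at the training points themselves. Theorem \ref{thm:lower} shows that its rate is optimal.
\end{itemize}

Below, $\Risk(f)$ is the test error and $\Emp_\gamma(f)$ is the fraction of the $m$ training examples with margin at most $\gamma$. We write $\GC(f,S)$ for the geometric complexity on the sample $S$, and $\GC_t(f,S)$ for its finite-difference version at diffusion time $t$. The hypothesis $\PI(\rho,N)$ is the Poincar\'e inequality with constant $\rho$, modulo $N$ exceptional functions. It holds with $N=k$ if each of the $k$ classes satisfies the usual Poincar\'e inequality. Section \ref{sec:background} gives the definitions. The letters $C,c$ denote positive universal constants, and $\delta\in(0,1)$.

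\begin{theorem}\label{thm:margin}
Suppose the data distribution satisfies $\PI(\rho,N)$. Let $f$ be a minimizer or a posterior draw, for a loss that vanishes whenever the margin exceeds $\gamma_0\ge0$. Then with probability at least $1-\delta$, for every $\gamma>0$,
\[
\Risk(f)\le C\left(\Emp_{\gamma_0+\gamma}(f)+\frac{\rho\,\GC_\rho(f,S)}{\gamma^2}+\frac{N+\log\frac2\delta}{m}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:bayes}
Suppose the data distribution satisfies $\PI(\rho,N)$. Let $f$ be a posterior draw, for a loss that is a $\beta$-Lipschitz function of the logits for each label. For the cross-entropy, $\beta=\sqrt2$.
\begin{enumerate}
\item[(a)] If the Lipschitz constant of the network has finite mean under the prior, then
\[
\Big(\sqrt{\E\,\Risk(f)}-\sqrt{\E\,\Emp_0(f)}\Big)^2\le 3\rho\beta^2\,\E\,\GC(f,S)+\frac{640(N+1)}{m}.
\]
\item[(b)] If every network in the model is $L$-Lipschitz, then with probability at least $1-\delta$,
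\[
\Big(\sqrt{\Risk(f)}-\sqrt{\Emp_0(f)}\Big)_+^2\le C\rho\beta^2\left(\GC(f,S)+L^2\sqrt{\frac{\log\frac2\delta}{m}}\right)+C\,\frac{N+\log\frac2\delta}{m}.
\]
\end{enumerate}
\end{theorem}

\section{Related Work}

\paragraph{Bounds that use input gradients.}
Jacobian norms appear in the bounds of Wei and Ma \cite{weima} together with weight norms. Gat et al.\ \cite{gat} apply a log-Sobolev inequality to the inputs and keep the divergence from the prior. Bubeck and Sellke \cite{bs} use isoperimetry and keep the number of parameters. Wei et al.\ \cite{wscm} combine expansion of the classes with consistency under augmentation. Their hypotheses are the closest in spirit to ours, but they pass from the sample to the population through a norm-based bound. Robustness bounds \cite{xumannor,sokolic} have no capacity term. They need worst-case control on each cell of a cover of the data, and the size of that cover is exponential in the intrinsic dimension. To our knowledge, no earlier valid bound uses only the average sensitivity on the training set. Section \ref{sec:bumps} shows that uniform convergence over the networks of small sensitivity cannot give one; compare \cite{nk}.

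\paragraph{Posteriors and random interpolators.}
Bounds that depend only on the temperature \cite{harel} become vacuous once the posterior can fit random labels. At lower temperatures, the known bounds control the divergence from the prior. They use a narrow teacher \cite{buzaglo,madhow}, a learning coefficient \cite{wangyang}, or the training losses at all higher temperatures \cite{maurer}. Leave-one-out formulas \cite{watanabe} avoid this divergence but average over the whole posterior. Theorems \ref{thm:margin} and \ref{thm:bayes}(b) use a single trained network and hold for every prior. The price is a geometric assumption on the data.

\paragraph{Stability and compression.}
Classical stability asks that the output change little when a training example is replaced by an independent one and the model is retrained \cite{be}. We perturb each example locally and do not retrain. For minimizers, Theorem \ref{thm:margin} resembles the support vector bound. Without convexity, however, deleting an example with zero loss can change the minimizer. Compression bounds for nonconvex problems therefore need a subsample that reproduces the solution \cite{campi}, or further structure in the network \cite{snyder}.

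\paragraph{Sources of the tools.}
We condition on a paired sample, as in the framework of Steinke and Zakynthinou \cite{sz}, but our pairs are neighbors and not independent points. For minimizers, Lemma \ref{lem:exchange} is essentially the decision list compression theorem of Lovett, Wu and Zhang \cite{lwz}. Our proof adapts their random restriction argument so that it also covers posteriors. The test function in Lemma \ref{lem:lowdim} comes from the $\rho$-estimators of Baraud and Birg\'e \cite{bb}. Appendix \ref{app:bayes} uses the convexity argument of \cite{ho} and the exponential weights of Davies \cite{davies}. Bounds on mutual information by Fisher information \cite{aras} are a precursor of Theorem \ref{thm:bayes}(a).

\section{Background and Notation}\label{sec:background}

\subsection{Preliminaries}

The input space $\X$ is $\R^d$ or a compact smooth submanifold of $\R^d$ without boundary. In the second case gradients are taken along $\X$. The sample $S=(z_1,\dots,z_m)$, with $z_i=(x_i,y_i)$, is drawn i.i.d.\ from a distribution $\D$ on $\Z=\X\times\{1,\dots,k\}$, where $k\ge2$. The law of the input is $\mu$. A model is a jointly measurable family of maps $f_\theta:\X\to\R^k$, indexed by a standard Borel space $\Theta$.

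\paragraph{Notation.}
The margin $\M(v,y)=v_y-\max_{j\ne y}v_j$ is $\sqrt2$-Lipschitz in $v$. We put
\[
\Risk(f)=\D\{\M(f(x),y)\le0\},\qquad
\Emp_\gamma(f)=\frac1m\sum_i\one\{\M(f(x_i),y_i)\le\gamma\},
\]
and $\Gap(f)=\big(\Risk(f)^{1/2}-\Emp_0(f)^{1/2}\big)_+^2$. Then
\begin{equation}\label{eq:gap}
\Risk\le\Emp_0+2\big(\Emp_0\Gap\big)^{1/2}+\Gap\le2\Emp_0+2\Gap .
\end{equation}
Euclidean norms are written $|\cdot|$. For functions on $\Z$, the symbols $\|\cdot\|$ and $\dist$ refer to $L^2(\D)$. In binary examples the labels are $\pm1$ and a scalar function $f$ stands for the logits $(f,0)$, so that the margin is $yf(x)$.

\subsection{Trained Networks}

\begin{definition}\label{def:trained}
Fix a measurable loss $\ell:\Theta\times\Z\to[0,\infty]$.
\begin{enumerate}
\item[(i)] Given a probability measure $\pi$ on $\Theta$, a \textbf{posterior draw} is $f_\theta$ with $\theta$ sampled from
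\[
Q_S(d\theta)=Z(S)^{-1}e^{-\sum_i\ell(\theta,z_i)}\,\pi(d\theta).
\]
We assume that the normalizing constant $Z(S)$ is almost surely positive.
\item[(ii)] Given $\Omega:\Theta\to\R$ and a total order on $\Theta$, the \textbf{minimizer} is $f_\theta$ for the first $\theta$ that minimizes $\Omega(\theta)+\sum_i\ell(\theta,z_i)$. We assume that almost surely this $\theta$ exists and the minimum is finite, and that $\theta$ is measurable in $S$.
\end{enumerate}
The loss, the prior, the regularizer and the order do not depend on $S$.
\end{definition}

The order only breaks ties, and any temperature can be absorbed into $\ell$. Theorem \ref{thm:margin} applies with $\gamma_0=1$ to the hinge loss $(1-\M)_+$. It also applies with $\gamma_0=1$ to the loss that is $0$ for $\M\ge1$ and $\infty$ otherwise, whose minimizer is the interpolator of least $\Omega$. The loss that is $0$ for $\M>0$ and $\infty$ otherwise has $\gamma_0=0$. Its posterior draw is a random interpolator.

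\subsection{The Poincar\'e Inequality}\label{sec:poincare}

Unless stated otherwise, each class has a lower semicontinuous density $p_y$ on $\X$. Let $\mathcal C$ be the set of functions $u$ on $\Z$ that are locally Lipschitz in $x$ and have $u,|\nabla_xu|\in L^2(\D)$.

\begin{definition}
The distribution $\D$ satisfies $\PI(\rho,N)$ if there is a subspace $V\subset L^2(\D)$ of dimension at most $N$ such that
\[
\dist(u,V)^2\le\rho\int|\nabla_xu|^2\,d\D\qquad\text{for all }u\in\mathcal C .
\]
We use the same definition for $\mu$, with functions of $x$ alone.
\end{definition}

The form $\int|\nabla_xu|^2d\D$ is closable, since each $p_y$ is locally bounded below on the open set where it is positive. Its closure is a Dirichlet form and generates a symmetric Markov semigroup $P_t$ \cite{fot}. We write $K_t$ for the kernel of $P_t$. It keeps the label fixed. For smooth positive densities it moves the input by the Langevin diffusion $dX=\nabla\log p_y(X)\,dt+\sqrt2\,dB$.

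A Markov kernel $K$ on $\Z$ is \emph{reversible} if the measure $\Gamma(dz,dz')=\D(dz)K(z,dz')$ is symmetric. Its energy is
\[
\En_K(u)=\frac12\int|u(z)-u(z')|^2\,d\Gamma .
\]
By the spectral theorem, every $u$ in the domain of the form satisfies
\begin{equation}\label{eq:heat}
\En_{K_t}(u)=\langle u,(I-P_t)u\rangle\le t\int|\nabla_xu|^2\,d\D .
\end{equation}

We use the min-max principle in the following form. Suppose a nonnegative closed quadratic form is at least $\tau\|u\|^2$ on the orthogonal complement of a space of dimension $N$. Then its spectral subspace for $[0,\tau)$ has dimension at most $N$. Under $\PI(\rho,N)$ we may therefore take $V$ to be the spectral subspace for $[0,1/\rho)$, and then
\begin{equation}\label{eq:heatgap}
\dist(u,V)^2\le\frac{\En_{K_t}(u)}{1-e^{-t/\rho}}\qquad\text{for all }u\in L^2(\D)\text{ and }t>0 .
\end{equation}

Here are three standard examples. A mixture of $N$ single-label components, each with Poincar\'e constant $\rho$, satisfies $\PI(\rho,N)$ in any dimension and for any separation. To see this, apply the min-max principle to the functions with mean zero under every component. The standard Gaussian measure satisfies $\PI\big(\frac1{j+1},\binom{d+j}{j}\big)$ for every $j$. A smooth positive density on a compact connected manifold of dimension $d_0$ satisfies $\PI(\rho_j,j)$ with $\rho_j$ of order $j^{-2/d_0}$.

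\subsection{Geometric Complexity}

\begin{definition}
The \textbf{geometric complexity} of $f$ on $S$ \cite{dherin} and its \textbf{finite-difference version} are
\[
\GC(f,S)=\frac1m\sum_i\|\nabla_xf(x_i)\|_F^2,\qquad
\GC_t(f,S)=\frac1{2tm}\sum_i|f(x_i')-f(x_i)|^2 .
\]
Here the $(x_i',y_i)\sim K_t(z_i,\cdot)$ are drawn independently and are not used in training.
\end{definition}

For a fixed $f$ with components in $\mathcal C$, the mean of $\GC(f,S)$ is $\GC(f,\mu)=\int\|\nabla_x f\|_F^2\,d\mu$. The mean of $\GC_t(f,S)$ is at most $\GC(f,\mu)$ and tends to it as $t\to0$.

\subsubsection{No bound holds for every network}\label{sec:bumps}

The following construction is of a familiar kind \cite{nsz,bs}. Let $\mu$ be the standard Gaussian measure on $\R^d$ and let the labels be independent fair signs. Then $\PI(1,2)$ holds, and every $f$ has $\Risk(f)\ge1/2$. Let $h$ be $0$ below $0.1$, $1$ above $0.2$, and linear in between. The network
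\[
f(x)=\sum_iy_i\,h\big(\langle x,x_i\rangle/d\big)
\]
has $2m$ ReLU units. At time $t=1$ we have $x_i'=e^{-1}x_i+\sqrt{1-e^{-2}}\,\xi_i$ with $\xi_i$ standard Gaussian. Suppose $m\le e^{cd}$. With probability tending to one as $d\to\infty$, both $x_i$ and $x_i'$ have inner product above $0.2d$ with $x_i$ and below $0.1d$ with every other $x_j$, and $|x_i|^2\le 2d$. On this event
\[
\Emp_{1/2}(f)=\GC(f,S)=\GC_1(f,S)=0 .
\]
Moreover $|f|\le m$ and $|\nabla f|\le15m$, and both vanish outside a set of measure $me^{-d/400}$. Hence $\GC(f,\mu)$ and $\int f\,d\mu$ tend to zero as well. For large $m$ this contradicts the bound in \cite{munn}. The covering argument there covers the possible values of $f(x)$, whereas the entropy integral needs a cover of the vectors $(f(x_1),\dots,f(x_m))$. So some assumption on how $f$ was chosen is necessary.

\section{Main Results}

We first prove a bound for an arbitrary reversible perturbation $K$. Draw $z_i'\sim K(z_i,\cdot)$, independently of each other and of the trained parameter $\theta$ given $S$. The \textbf{sensitivity} of the training loss is $\Delta=\frac1m\sum_i\Delta_i$, where
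\[
\Delta_i=
\begin{cases}
\min\{1,|\ell(\theta,z_i)-\ell(\theta,z_i')|^2\}&\text{for a posterior draw},\\
\one\{\ell(\theta,z_i)\ne\ell(\theta,z_i')\}&\text{for a minimizer}.
\end{cases}
\]
We set $\Delta_i=1$ if either loss is infinite.

\begin{definition}
Let $0<\lambda\le1$. A reversible kernel $K$ has an \textbf{$(N,\lambda,\varepsilon)$-gap} if there are a subspace $V\subset L^2(\D)$ of dimension at most $N$ and a set $A$ with $\D(A)\le\varepsilon$ such that
\[
\dist(u,V)^2\le\frac{\En_K(u)}{\lambda}+2\int_Au^2\,d\D\qquad\text{for all }u\in L^2(\D).
\]
\end{definition}

\begin{theorem}\label{thm:general}
Let $\D$ be any distribution on $\Z$, and let $K$ have an $(N,\lambda,\varepsilon)$-gap. Let $f$ be a minimizer or a posterior draw, for any loss. Then with probability at least $1-\delta$,
\[
\Gap(f)\le C\left(\frac1\lambda\Big(\Delta+\frac{\log\frac2\delta}{m}\Big)+\frac Nm+\varepsilon\right).
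\]
\end{theorem}

The proof studies the density of a training example as seen by an observer who knows the network. \textbf{Step 1:} If $\Delta$ is small, the observer can hardly tell $z_i$ from $z_i'$. This is the only step that uses Definition \ref{def:trained}. \textbf{Step 2:} It follows that the square root of the density has small energy, so it lies near $V$. \textbf{Step 3:} A density whose square root lies near a fixed space of small dimension cannot follow the noise in an i.i.d.\ sample, so it is close to $1$. We prove the three steps now and assemble them in Appendix \ref{app:general}.

\subsection{Exchanging examples with their perturbations}

\begin{lemma}\label{lem:exchange}
Let $r\ge0$, and let $b$ be a bounded measurable function with $b(\theta,z,z')=-b(\theta,z',z)$. Then
\[
\E\Big[\one\{m\Delta\le r\}\exp\sum_i(b-2b^2)(\theta,z_i,z_i')\Big]\le e^{2r}.
\]
\end{lemma}

\begin{proof}
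Draw pairs $(z_i^+,z_i^-)$ i.i.d.\ from $\Gamma$ and an independent uniform $\sigma\in\{\pm\}^m$. Since $\Gamma$ is symmetric, we may take $z_i=z_i^{\sigma_i}$ and $z_i'=z_i^{-\sigma_i}$. Condition on the pairs. Almost surely the training rule is defined for all $2^m$ values of $\sigma$. The set $\Theta_r=\{\theta:m\Delta\le r\}$ does not depend on $\sigma$.

For a posterior draw, let $F_\theta(\sigma)$ be the density of $Q_S$ with respect to $\pi$. For a minimizer, let $\pi$ be counting measure on the finitely many possible outputs, and let $F_\theta(\sigma)$ indicate that the output is $\theta$. With norms taken over $\sigma$, we claim that
\begin{equation}\label{eq:compress}
\int_{\Theta_r}\|F_\theta\|_{4/3}\,\pi(d\theta)\le e^{2r}.
\end{equation}
This suffices. With $b_i=b(\theta,z_i^+,z_i^-)$ we have $\|\exp\sum_i(\sigma_ib_i-2b_i^2)\|_4\le1$ for every $\theta$, so the lemma follows from H\"older's inequality.

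Let $T(\theta)=\{i:\Delta_i=1\}$. This set does not depend on $\sigma$, and $|T(\theta)|\le r$ on $\Theta_r$. A nonnegative function $\varphi$ of one fair sign satisfies
\[
\|\varphi\|_{4/3}\le2^{1/4}\|\varphi\|_1,\qquad
\|\varphi\|_{4/3}\le\big(\|\varphi\|_1\|\varphi\|_2\big)^{1/2}\le\tfrac12\|\varphi\|_1+\tfrac12\|\varphi\|_2 .
\]
Write $\|F_\theta\|_{4/3}$ as an iterated norm. Apply the first inequality in the coordinates of $T(\theta)$ and the second in the others. By the triangle inequality, the result is at most $2^{|T(\theta)|/4}$ times an average of mixed $L^1$ and $L^2$ norms. By Minkowski's inequality, moving the $L^2$ norms innermost can only increase a mixed norm. Let $H$ be a uniform random subset of $\{1,\dots,m\}$, which misses $T(\theta)$ with probability $2^{-|T(\theta)|}$. Since $2^{5/4}\le e$, we obtain
\begin{equation}\label{eq:restrict}
\|F_\theta\|_{4/3}\le e^r\,\E_{H,\,\sigma_{H^c}}\Big[\one\{H\cap T(\theta)=\emptyset\}\,\|F_\theta\|_{L^2(\sigma_H)}\Big].
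\end{equation}
Fix $H$ and $\sigma_{H^c}$, and let $\Theta_H=\{\theta\in\Theta_r:H\cap T(\theta)=\emptyset\}$. By \eqref{eq:restrict}, the claim follows once we show
\begin{equation}\label{eq:fiber}
\int_{\Theta_H}\|F_\theta\|_{L^2(\sigma_H)}\,\pi(d\theta)\le e^r .
\end{equation}

For a minimizer, the objective value of each $\theta\in\Theta_H$ is independent of $\sigma_H$. Ties are broken by a fixed order, so at most one element of $\Theta_H$ is ever the output as $\sigma_H$ varies. The left side of \eqref{eq:fiber} is then at most $1$.

For a posterior draw and $\theta\in\Theta_H$, we can write
\[
e^{-\sum_i\ell(\theta,z_i)}=w(\theta)\,e^{\langle\sigma_H,a(\theta)\rangle},\qquad
a_i(\theta)=\tfrac12\big(\ell(\theta,z_i^-)-\ell(\theta,z_i^+)\big)\quad(i\in H),
\]
where $w$ does not depend on $\sigma_H$ and $|a(\theta)|^2\le r/4$. Let $Z_H=\int_{\Theta_H}w\,d\pi$. If $Z_H=0$, the left side of \eqref{eq:fiber} vanishes. Otherwise let $\bar a$ be the mean of $a$ under the probability measure $w\pi/Z_H$ on $\Theta_H$. Restricting the integral that defines $Z(S)$ to $\Theta_H$ and applying Jensen's inequality gives $Z(S)\ge Z_He^{\langle\sigma_H,\bar a\rangle}$. Therefore
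\[
\|F_\theta\|_{L^2(\sigma_H)}\le\frac{w(\theta)}{Z_H}\big\|e^{\langle\sigma_H,a(\theta)-\bar a\rangle}\big\|_2
\le\frac{w(\theta)}{Z_H}\,e^{|a(\theta)-\bar a|^2}\le\frac{w(\theta)}{Z_H}\,e^r .
\]
Integrating over $\Theta_H$ proves \eqref{eq:fiber}.
\end{proof}

\subsection{The density of a training example}\label{sec:density}

To obtain tail bounds we condition on an event. Let $B$ be an event with $\Prob(B)=e^{-\kappa}>0$, and write $\E_B$ for expectation given $B$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E_BX\le\kappa+\log\E[\one_Be^X].
\end{equation}

Let $I$ be an independent uniform index. Call a statistic $W=W(\theta)$ \emph{admissible} if the law of $(z_I,z_I')$ given $W$ and $B$ has a jointly measurable density $g_W$ with respect to $\Gamma$. Every $W$ with finitely many values is admissible. For a posterior draw $W=\theta$ is admissible too, because $Q_S$ has a density with respect to $\pi$. Define $u_W\ge0$ by
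\[
u_W(z)^2=\int g_W(z,z')\,K(z,dz').
\]
Thus $u_W^2$ is the density of $z_I$ given $W$ and $B$, with respect to $\D$.

\begin{lemma}\label{lem:energy}
If $m\Delta\le r$ on $B$ and $W$ is admissible, then $\E_B\,\En_K(u_W)\le(32r+20\kappa)/m$.
\end{lemma}

\begin{proof}
Write $g=g_W$, $u=u_W$ and $\check g(z,z')=g(z',z)$. Take $b=\frac{g-\check g}{4(g+\check g)}$, with $0/0=0$. By the symmetry of $\Gamma$,
\[
\int(b-2b^2)\,g\,d\Gamma=\frac1{16}\int\frac{(g-\check g)^2}{g+\check g}\,d\Gamma\ge\frac1{16}\big\|\sqrt g-\sqrt{\check g}\big\|_{L^2(\Gamma)}^2 .
\]
The mean of the left side under $\E_B$ is $\frac1m\E_B\sum_i(b-2b^2)(\theta,z_i,z_i')$. So Lemma \ref{lem:exchange} and \eqref{eq:jensen} give
\[
\E_B\big\|\sqrt g-\sqrt{\check g}\big\|_{L^2(\Gamma)}^2\le16(2r+\kappa)/m .
\]

Next let $\varphi(z,z')=g(z,z')/u(z)^2$, with $\varphi=1$ where $u(z)=0$. Given $S$ and $\theta$, and without conditioning on $B$, the variables $\varphi(z_i,z_i')$ are independent with mean $1$. Hence \eqref{eq:jensen} gives $\E_B\int g\log\varphi\,d\Gamma\le\kappa/m$. This integral is a relative entropy, which dominates the squared Hellinger distance. Thus
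\[
\E_B\big\|\sqrt g-u(z)\big\|_{L^2(\Gamma)}^2\le\kappa/m .
\]
By symmetry, $\sqrt{\check g}-u(z')$ has the same norm as $\sqrt g-u(z)$. The triangle inequality gives
\[
2\En_K(u)=\|u(z)-u(z')\|_{L^2(\Gamma)}^2\le8\big\|\sqrt g-u(z)\big\|_{L^2(\Gamma)}^2+2\big\|\sqrt g-\sqrt{\check g}\big\|_{L^2(\Gamma)}^2 ,
\]
and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:lowdim}
Let $V\subset L^2(\D)$ have dimension at most $N$, and let $W$ be admissible. Then
\[
\E_B\|u_W-1\|^2\le9\,\E_B\dist(u_W,V)^2+\frac{640(N+1+\kappa)}{m}.
\]
\end{lemma}

\begin{proof}
Add the constants to $V$, and let $n\le N+1$ be its new dimension. In an orthonormal basis of $V$, form the shifted lattice $\mathcal L=1+\frac{16}{\sqrt m}\mathbb Z^n$. For $v\in\mathcal L$ put $\psi_v=(v_+-1)/(v_++1)$, so that $|\psi_v|\le\min\{1,|v-1|\}$. Let
\[
X_v=\frac1{16}\sum_i\Big(\psi_v(z_i)-\int\psi_v\,d\D\Big)-\frac{m}{128}\|v-1\|^2 .
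\]
Since $e^s\le1+s+s^2$ for $|s|\le1$, we have $\E e^{X_v}\le\exp(-m\|v-1\|^2/256)$. The sum of these bounds over $\mathcal L$ is $(\sum_{j\in\mathbb Z}e^{-j^2})^n\le e^n$.

Write $u=u_W$, and let $v$ be a point of $\mathcal L$ nearest to $u$. Then $\|u-v\|^2\le\dist(u,V)^2+64n/m$. By \eqref{eq:jensen}, $\E_BX_v\le n+\kappa$. Since $v$ is a function of $W$, this reads
\[
\E_B\Big[\int\psi_v\,(u^2-1)\,d\D-\frac18\|v-1\|^2\Big]\le\frac{16(n+\kappa)}{m}.
\]
Pointwise, because $u\ge0$,
\[
\psi_v\,(u^2-1)=(u-1)^2+\frac{2(v_+-u)(u-1)}{1+v_+}\ge\frac12(u-1)^2-2(u-v)^2 .
\]
Also $\|v-1\|^2\le2\|u-1\|^2+2\|u-v\|^2$. Together these give
\[
\E_B\|u-1\|^2\le9\,\E_B\|u-v\|^2+64(n+\kappa)/m ,
\]
which implies the lemma.
\end{proof}

\subsection{Margin bounds}

The next theorem applies Theorem \ref{thm:general} to three kernels. Theorem \ref{thm:margin} is part (i) with $t=\rho$. In part (ii), the finite differences can be computed without knowing $\D$. Part (iii) places the Poincar\'e inequality on the inputs alone, as in \cite{munn}.

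\begin{theorem}\label{thm:variants}
Let $f$ be a minimizer or a posterior draw, for a loss that vanishes whenever the margin exceeds $\gamma_0\ge0$. Put
\[
\Xi=\inf_{\gamma>0}\Big(\Emp_{\gamma_0+\gamma}(f)+\frac{t\,\GC_t(f,S)}{\gamma^2}\Big)+\frac{\log\frac2\delta}{m}.
\]
Each of the following bounds holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] If $\D$ satisfies $\PI(\rho,N)$ and $0<t\le\rho$, then $\Risk(f)\le C(\rho\,\Xi/t+N/m)$.
\item[(ii)] Suppose also that $\X=\R^d$, that each $\log p_y$ is $\Lambda$-Lipschitz, and that $2t\le\min\{\rho,1/(\Lambda^2d)\}$. Then the same bound holds when $\GC_t$ is computed from $x_i'=x_i+\sqrt{2t}\,\xi_i$, with independent standard Gaussian $\xi_i$.
\item[(iii)] Suppose only that $\mu$ has a lower semicontinuous density and satisfies $\PI(\rho,N)$. Let $0<\varepsilon<1$ and $t=\rho\log(2k/\varepsilon)$, and compute $\GC_t$ from the diffusion of $\mu$. Then
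\[
\Risk(f)\le C\big(\varepsilon+k\,\Xi/\varepsilon+kN/m\big).
\]
\end{enumerate}
\end{theorem}

Exact sampling is not required. An approximate sampler pays for its divergence from the posterior, which may be far smaller than its divergence from the prior.

\begin{corollary}\label{cor:approx}
Let $K$ have an $(N,\lambda,\varepsilon)$-gap, and let $Q_S$ be a posterior. With probability at least $1-\delta$ over the sample and its perturbation, every probability measure $\nu$ on $\Theta$ satisfies
\[
\int\Gap(f_\theta)\,d\nu\le C\left(\frac1\lambda\Big(\int\Delta\,d\nu+\frac{\KL(\nu\|Q_S)+\log\frac2\delta}{m}\Big)+\frac Nm+\varepsilon\right).
\]
\end{corollary}

Both results are proved in Appendix \ref{app:general}.

\subsection{Random labels and optimality}

Let $\mu$ have a smooth positive density on a compact connected manifold of dimension $d_0$, with eigenvalues $0=\lambda_1<\lambda_2\le\cdots$. Suppose the labels are uniform and independent of the inputs. Then $\Risk(f)\ge1/2$ for every $f$, and $\D$ satisfies $\PI(1/\lambda_{j+1},kj)$ for every $j$. Apply Theorem \ref{thm:bayes}(a) with $j=\lfloor cm/k\rfloor$, for $m\ge Ck$. Any posterior as in that theorem with $\E\,\Emp_0(f)\le1/4$ must have
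\[
\E\,\GC(f,S)\ge c\,\beta^{-2}\lambda_{j+1},
\]
and $\lambda_{j+1}$ is of order $(m/k)^{2/d_0}$. So fitting random labels forces a large geometric complexity at every network size. This is the counterpart, for posteriors, of the random-label experiments in \cite{munn}.

For $k=2$ and the cross-entropy, Theorem \ref{thm:bayes}(a) bounds the gap of a posterior with $\E\,\GC(f,S)\le a$ by a universal multiple of
\[
\Phi(a,m)=\min\Big\{1,\ \inf_{j\ge1}\Big(\frac a{\lambda_{j+1}}+\frac jm\Big)\Big\}.
\]
For fixed $a$ this is of order $m^{-2/(d_0+2)}$. The bound is attained.

\begin{theorem}\label{thm:lower}
Let $\mu$ be uniform on a round sphere or a product of circles, of any positive dimension, and let the labels be independent fair signs. For every $a>0$ and $m\ge1$ there is a prior whose cross-entropy posterior satisfies
\[
\E\,\GC(f,S)\le a\qquad\text{and}\qquad
\Big(\sqrt{\E\,\Risk(f)}-\sqrt{\E\,\Emp_0(f)}\Big)^2\ge c\,\Phi(a,m).
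\]
\end{theorem}

The proof is in Appendix \ref{app:lower}.

\section{Discussion and Conclusion}

Under a Poincar\'e inequality, the geometric complexity controls generalization with no dependence on the architecture. This is a property of the way the network is selected. Networks that memorize with small geometric complexity exist, but no regularizer or prior fixed in advance can steer the rules of Theorems \ref{thm:margin} and \ref{thm:bayes} to them.

The results have limits. They concern global minimizers and approximate posteriors, and we prove nothing about gradient descent stopped at a finite time. For minimizers, the bound is informative only when most training margins lie above the point where the loss vanishes. We do not estimate $\rho$ and $N$ from data, and we have not optimized the constants. Lemma \ref{lem:exchange} is the only property of training used in Theorem \ref{thm:general}, so the theorem extends to any algorithm for which that lemma can be proved.

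\appendix

\section{Proofs of Theorem \ref{thm:general} and the margin bounds}\label{app:general}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Fix $r,\eta>0$ and consider the event
\[
B=\big\{m\Delta\le r,\ \ \Risk(f_\theta)^{1/2}-\Emp_0(f_\theta)^{1/2}\ge\eta\big\}.
\]
Suppose that $\Prob(B)=e^{-\kappa}>0$. Let $V$ and $A$ be given by the gap condition, and let $W$ take finitely many values. Applying \eqref{eq:jensen} to $\sum_i\one_A(z_i)$ gives $\E_B\int_Au_W^2\,d\D\le2\varepsilon+\kappa/m$. Lemmas \ref{lem:energy} and \ref{lem:lowdim} then give
\begin{align}
\E_B\|u_W-1\|^2
&\le9\Big(\frac{32r+20\kappa}{m\lambda}+4\varepsilon+\frac{2\kappa}m\Big)+\frac{640(N+1+\kappa)}m\notag\\
&\le1000\Big(\frac{r+\kappa+1}{m\lambda}+\frac Nm+\varepsilon\Big).\label{eq:hell}
\end{align}

The left side is the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ between the laws of $(W,z_I)$ and $(W,z)$ given $B$, where $z\sim\D$ is independent of everything else. Let $W$ run through a refining sequence of finite partitions that generates the Borel sets of $\Theta$. By martingale convergence of the densities, \eqref{eq:hell} also bounds the squared Hellinger distance between the laws of $(\theta,z_I)$ and $(\theta,z)$.

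This distance does not increase if we replace the example by the indicator that its margin under $f_\theta$ is at most $0$. So it is at least
\[
\E_B\Big(\Risk(f_\theta)^{1/2}-\E_B\big[\Emp_0(f_\theta)\,\big|\,\theta\big]^{1/2}\Big)^2 .
\]
On $B$ we have $\Risk^{1/2}\ge\eta$ and $\Emp_0\le(\Risk^{1/2}-\eta)^2$, and $\Risk$ is a function of $\theta$. The last display is therefore at least $\eta^2$. Thus $\eta^2$ is at most the right side of \eqref{eq:hell}.

For each integer $r\ge1$ choose
\[
\eta^2=1000\Big(\frac{2r+\log(1/\delta)+1}{m\lambda}+\frac Nm+\varepsilon\Big).
\]
This forces $\kappa\ge r+\log(1/\delta)$, that is, $\Prob(B)\le\delta e^{-r}$. With probability at least $1-\delta$ none of these events occurs. Taking $r=\lfloor m\Delta\rfloor+1$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:variants}]
In each case we use a kernel for which $z_i'$ is either $(x_i',y_i)$ or $z_i$. If $z_i$ has margin above $\gamma_0+\gamma$ and $\sqrt2\,|f(x_i')-f(x_i)|\le\gamma$, then both losses vanish and $\Delta_i=0$. Hence, for all $\gamma>0$,
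\[
\Delta\le\Emp_{\gamma_0+\gamma}(f)+\frac{4t\,\GC_t(f,S)}{\gamma^2}.
\]
In view of \eqref{eq:gap} and Theorem \ref{thm:general}, it remains to verify a gap condition in each case.

\medskip
(i) By \eqref{eq:heatgap}, the kernel $K_t$ has an $(N,t/(2\rho),0)$-gap.

\medskip
(ii) Let $K$ be the Metropolis kernel. It proposes $x'=x+\sqrt{2t}\,\xi$, keeps the label, and accepts with probability $\min\{1,p_y(x')/p_y(x)\}$. This kernel is reversible, and its acceptance probability is at least
\[
e^{-|\xi|/\sqrt d}\ge e^{-1/2-|\xi|^2/(2d)}.
\]
The right side times the standard Gaussian density is at least $e^{-1}$ times the density of $N(0,\frac d{d+1}I)$. Put $s^2=2td/(d+1)\ge t$. For $u\in L^2(\D)$ we obtain
\[
U:=\int\E_\xi\big(u(x+s\xi,y)-u(x,y)\big)^2\,d\D\le2e\,\En_K(u).
\]
Let $\tilde u(x,y)=\E_\xi u(x+s\xi,y)$. This function is finite and smooth, because $p_y(x)\ge p_y(0)e^{-\Lambda|x|}$. Its gradient is $s^{-1}\E_\xi[(u(x+s\xi,y)-u(x,y))\xi]$. By the Cauchy--Schwarz inequality, $\|\tilde u-u\|^2\le U$ and $\int|\nabla_x\tilde u|^2d\D\le U/t$. Applying $\PI(\rho,N)$ to $\tilde u$ gives
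\[
\dist(u,V)^2\le\big(1+\sqrt{\rho/t}\big)^2U\le\frac{8e\rho}{t}\,\En_K(u).
\]
So $K$ has an $(N,t/(8e\rho),0)$-gap.

\medskip
(iii) Here $P_t$ is the semigroup of $\mu$, and $V_0\subset L^2(\mu)$ is its spectral subspace for $[0,1/\rho)$. Let $q_y(x)$ be the conditional probability of the label $y$. From $(x,y)$, the kernel $K$ draws $x'$ by the diffusion and moves to $(x',y)$ with probability $q_y(x')$. Otherwise it stays in place. This kernel is reversible. Writing $u_y=u(\cdot,y)$, we have
\[
\En_K(u)=\int u^2\,P_tq_y(x)\,d\D-\sum_y\big\langle q_yu_y,P_t(q_yu_y)\big\rangle_{L^2(\mu)} .
\]

Let $\tau=\varepsilon/k$, so that $e^{-t/\rho}=\tau/2$, and let $A=\{(x,y):P_tq_y(x)<\tau\}$. Suppose that $q_yu_y\perp V_0$ for every $y$, which amounts to at most $kN$ linear conditions on $u$. Then the sum above is at most $\frac\tau2\sum_y\|q_yu_y\|_{L^2(\mu)}^2\le\frac\tau2\|u\|^2$. For such $u$, the nonnegative form $\En_K(u)+\tau\int_Au^2d\D$ is therefore at least $\frac\tau2\|u\|^2$. By the min-max principle, its spectral subspace $V$ for $[0,\tau/2)$ has dimension at most $kN$. For every $u\in L^2(\D)$,
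\[
\dist(u,V)^2\le\frac2\tau\,\En_K(u)+2\int_Au^2\,d\D .
\]

Finally fix $y$ and let $h=q_y\one\{P_tq_y<\tau\}$. Then
\[
\Big(\int h\,d\mu\Big)^2\le\|P_{t/2}h\|_{L^2(\mu)}^2=\langle h,P_th\rangle\le\langle h,P_tq_y\rangle\le\tau\int h\,d\mu .
\]
So $\int h\,d\mu\le\tau$, and summing over $y$ gives $\D(A)\le\varepsilon$. Thus $K$ has a $(kN,\varepsilon/(2k),\varepsilon)$-gap.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:approx}]
With the constant $C$ of Theorem \ref{thm:general}, put
\[
Y=\frac{m\lambda}{2}\Big(\frac{\Gap(f_\theta)}C-\frac\Delta\lambda-\frac Nm-\varepsilon\Big).
\]
That theorem gives $\Prob(e^Y>s)\le2/s^2$, so $\E e^Y\le3$. By Markov's inequality, $\int e^YdQ_S\le3/\delta$ with probability at least $1-\delta$. Now use $\int Y\,d\nu\le\KL(\nu\|Q_S)+\log\int e^YdQ_S$.
\end{proof}

\section{Proof of Theorem \ref{thm:bayes}}\label{app:bayes}

We use the kernel $K_t$ and the statistic $W=\theta$. Put
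\[
\Psi(\theta,S)=\Big(\frac{dQ_S}{d\pi}(\theta)\Big)^{1/2},\qquad
G=\frac1m\sum_i|\nabla_x\ell(\theta,z_i)|^2 .
\]
The law of $(\theta,z_i)$ has a density with respect to $\pi\otimes\D$. By Rademacher's theorem, the gradients therefore exist almost surely, and $G\le\beta^2\GC(f,S)$. We prove both parts with $G$ in place of $\beta^2\GC(f,S)$.

\begin{proof}[Proof of (a)]
We may assume that $\E G<\infty$. Write $S=(z_1,S_-)$. The function $Z(S)$ is positive. It is Lipschitz in $x_1$, because $\ell\ge0$ and the Lipschitz constant of $\ell(\theta,\cdot)$ is $\pi$-integrable. So $\Psi$ is locally Lipschitz in $x_1$. By Fubini's theorem and dominated convergence, almost everywhere
\[
\nabla_{x_1}\Psi=-\frac12\Psi\Big(\nabla_x\ell(\theta,z_1)-\int\nabla_x\ell(\cdot,z_1)\,dQ_S\Big).
\]
A variance is at most a second moment, so $\iint|\nabla_{x_1}\Psi|^2\,d\pi\,d\D^m\le\frac14\E G$. In particular $\Psi(\theta,\cdot,S_-)\in\mathcal C$ for almost every $(\theta,S_-)$.

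Take $B$ to be the whole probability space, so that $\kappa=0$. Let $p(\theta)$ be the density of the law of $\theta$ with respect to $\pi$. Since the posterior is symmetric in the examples,
\[
\sqrt{p(\theta)}\,u_\theta(z)=\|\Psi(\theta,z,\cdot)\|_{L^2(\D^{m-1})} .
\]
The reverse triangle inequality and \eqref{eq:heat} give
\[
\E\,\En_{K_t}(u_\theta)\le\iint\En_{K_t}\big(\Psi(\theta,\cdot,S_-)\big)\,d\pi\,d\D^{m-1}\le\frac t4\,\E G .
\]
Substituting in \eqref{eq:heatgap} and letting $t\to0$, we get $\E\dist(u_\theta,V)^2\le\frac\rho4\E G$. By Lemma \ref{lem:lowdim},
\[
\E\|u_\theta-1\|^2\le\frac94\rho\,\E G+\frac{640(N+1)}m .
\]
Let $e_\theta$ be the indicator of $\{\M(f_\theta(x),y)\le0\}$. Then $\E\,\Risk=\E\|e_\theta\|^2$ and $\E\,\Emp_0=\E\|e_\theta u_\theta\|^2$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
Put $L_0=\beta L$, $\alpha=1/200$ and $\tau=tL_0^2$. We show that for a universal $\tau_0\le\alpha^2$, every $\tau\le\tau_0$ and every $s\ge4$,
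\begin{equation}\label{eq:DeltaG}
\Prob\big(\Delta>C(tG+\tau^2+s/m)\big)\le2e^{-s}.
\end{equation}
Write $D_i=\ell(\theta,z_i')-\ell(\theta,z_i)$, and let $J$ be the number of indices with $|D_i|>\alpha$.

\medskip
\emph{Large increments are rare.} If $\varphi$ is bounded and $\Lambda$-Lipschitz in $x$, then $e^{-\varphi}P_te^{\varphi}$ has norm at most $e^{t\Lambda^2}$ on $L^2(\D)$ \cite{davies}. Indeed, $v_t=P_t(e^\varphi v)$ satisfies
\[
\frac d{dt}\|e^{-\varphi}v_t\|^2=-2\int e^{-2\varphi}\big(|\nabla v_t|^2-2v_t\nabla v_t\cdot\nabla\varphi\big)\,d\D\le2\Lambda^2\|e^{-\varphi}v_t\|^2 .
\]
Now let $\varphi$ be a function on $\Z^m$ that is $\Lambda_i$-Lipschitz in $x_i$. Applying the estimate in one coordinate at a time gives
\[
\int\Psi(\theta,S)\Psi(\theta,S')\,e^{\varphi(S')-\varphi(S)}\,d\Gamma^{\otimes m}\le e^{t\sum_i\Lambda_i^2}\int\Psi(\theta,S)^2\,d\D^m .
\]
Truncation and Fatou's lemma remove the assumption that $\varphi$ is bounded.

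Fix $\zeta\in\R^m$ and take $\varphi(S)=\sum_i\zeta_i\ell(\theta,z_i)-\log\Psi(\theta,S)$. Both $\ell$ and $\log Z$ are $L_0$-Lipschitz in each input, so we may take $\Lambda_i=(1+|\zeta_i|)L_0$. Integrating over $\pi$ yields
\[
\E\exp\sum_i\zeta_iD_i\le\exp\big(2\tau m+2\tau|\zeta|^2\big).
\]
Choose $j$ coordinates of $\zeta$ equal to $\pm\alpha/(4\tau)$ and the rest zero. Markov's inequality and a union bound over the coordinates and signs give
\[
\Prob(J\ge j)\le\Big(\frac{2em}j\Big)^j\exp\Big(2\tau m-\frac{j\alpha^2}{8\tau}\Big).
\]
For $j\ge64\tau^2m/\alpha^2$, the right side is at most $\exp\big(2j\log(\alpha/\tau)-3j\alpha^2/(32\tau)\big)$. This is at most $e^{-j}$ if $\tau_0$ is small enough. Hence $J\le C(\tau^2m+s)$ with probability at least $1-e^{-s}$.

\medskip
\emph{Small increments are controlled by the gradient.} Let $\omega(z)=\exp(\mathrm i\,\ell(\theta,z)/\alpha)$, so that $|\omega|=1$ and $t|\nabla\omega|^2\le\tau/\alpha^2\le1$. We claim that every real $u\in L^2(\D)$ satisfies
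\begin{equation}\label{eq:weighted}
\int u(z)^2\,|\omega(z')-\omega(z)|^2\,d\Gamma\le36\,\En_{K_t}(u)+12t\int u^2|\nabla\omega|^2\,d\D .
\end{equation}
Let $v=P_tu$ and $\En=\En_{K_t}(u)$. The spectral theorem gives $\|u-v\|^2\le\En$ and $t\int|\nabla v|^2d\D\le\En$. With primes denoting values at $z'$,
\[
u\,(\omega'-\omega)=(u-v)(\omega'-\omega)+(v'\omega'-v\omega)-\omega'(v'-v).
\]
The first term has squared norm at most $4\En$ in $L^2(\Gamma)$. By \eqref{eq:heat}, the third has squared norm at most $2\En$, and the second at most
\[
2t\int\big(|\nabla v|^2+v^2|\nabla\omega|^2\big)\,d\D\le6\En+4t\int u^2|\nabla\omega|^2\,d\D .
\]
Adding the three bounds and multiplying by $3$ proves \eqref{eq:weighted}.

For an integer $r\ge4$, let
\[
B=\{r-1\le m\Delta<r,\ \ 4J\le r,\ \ 384\,mtG\le r\},
\]
and suppose that $\Prob(B)=e^{-\kappa}>0$. Put $Y_i=|\omega(z_i')-\omega(z_i)|^2\in[0,4]$. If $|D_i|\le\alpha$, then $D_i^2\le2\alpha^2Y_i$. So on $B$,
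\[
\frac r2\le m\Delta-J\le2\alpha^2\sum_iY_i .
\]
Given $(\theta,S)$ the $Y_i$ are independent, and $\E[e^{Y_i/4}\mid\theta,S]\le\exp(\frac12\E[Y_i\mid\theta,S])$. We apply \eqref{eq:jensen}, then \eqref{eq:weighted}, then Lemma \ref{lem:energy}:
\begin{align*}
\E_B\sum_iY_i
&\le4\kappa+2m\,\E_B\int u_\theta(z)^2|\omega(z')-\omega(z)|^2\,d\Gamma\\
&\le4\kappa+72(32r+20\kappa)+24\alpha^{-2}mt\,\E_BG .
\end{align*}
With $\alpha=1/200$, the last two displays give $r/2\le r/8+\kappa/8+r/8$. Hence $\Prob(B)\le e^{-2r}$.

Sum this over the integers $r\ge s$. With probability at least $1-e^{-s}$, the integer $r=\lfloor m\Delta\rfloor+1$ is at most $\max\{s,4J,384\,mtG\}$. Together with the bound on $J$, this proves \eqref{eq:DeltaG}.

\medskip
\emph{Conclusion.} Let $s=4+\log(1/\delta)$. We may assume that $s\le m$, since otherwise the claim is trivial. Take $t=\min\{\rho,\ \tau_0L_0^{-2}\sqrt{s/m}\}$. The kernel $K_t$ has an $(N,t/(2\rho),0)$-gap. Apply Theorem \ref{thm:general} with $\delta/2$, together with \eqref{eq:DeltaG}. With probability at least $1-\delta$,
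\[
\Gap(f)\le C\Big(\rho G+\rho tL_0^4+\frac{\rho s}{tm}+\frac Nm\Big)
\le C'\Big(\rho G+\rho L_0^2\sqrt{\frac sm}+\frac{N+s}m\Big).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $j$ be the largest index with $j\lambda_j\le am$. Then $a/\lambda_{j+1}<(j+1)/m$, so $\Phi(a,m)\le3\min\{1,j/m\}$. Put $s^2=\frac1{200}\min\{1,j/m\}$.

Let $\phi_1,\dots,\phi_n$ be an orthonormal basis of eigenfunctions for all eigenvalues at most $\lambda_j$, so that $n\ge j$. Since the isometry group acts transitively, $\sum_l\phi_l^2\equiv n$. Let $\pi$ be the standard Gaussian measure on $\R^n$, and define
\[
h_\theta=n^{-1/2}\sum_l\theta_l\phi_l,\qquad f_\theta=s\max\{-1,\min\{1,h_\theta\}\}.
\]
Under $\pi$, the variable $h_\theta(x)$ is standard Gaussian for every $x$. Put $T_\theta=\tanh(f_\theta/2)$, so that $|T_\theta|\le s/2$. The cross-entropy loss satisfies
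\[
2e^{-\ell(\theta,(x,y))}=1+yT_\theta(x)=\frac{e^{yf_\theta(x)/2}}{\cosh(f_\theta(x)/2)} .
\]

Let $Q_-$ be the posterior given $S_-=(z_2,\dots,z_m)$. Write $T=T_\theta(x_1)$, and let $\bar T$ be its mean under $Q_-$. Then $dQ_S/dQ_-=(1+y_1T)/(1+y_1\bar T)\le2$. For any bounded function $\chi$ of $(\theta,x_1)$, averaging over $y_1$ gives
\begin{equation}\label{eq:cavity}
\E_{y_1}\int y_1\chi\,dQ_S=\frac{\Cov_{Q_-}(\chi,T)}{1-\bar T^2}.
\end{equation}

\medskip
\emph{The posterior stays near the prior.} For $\chi=f_\theta(x_1)$, the right side of \eqref{eq:cavity} is at most $2s^2/3$. Jensen's inequality, applied to the normalizing constant, gives
\[
\KL(Q_S\|\pi)\le\sum_i\int\log\big(1+y_iT_\theta(x_i)\big)\,d(Q_S-\pi).
\]
Since $0\le\log\cosh(f_\theta/2)\le s^2/8$, it follows that $\E\KL(Q_S\|\pi)\le m(s^2/3+s^2/8)\le ms^2/2$. The same bound holds for $Q_-$.

Talagrand's inequality \cite{talagrand} states that any law $\nu$ on $\R^n$ has a coupling with $\pi$ whose mean squared distance is at most $2\KL(\nu\|\pi)$. So, given $S_-$, we can couple $\theta\sim Q_-$ with $\theta_0\sim\pi$ in such a way that
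\[
\E|\theta-\theta_0|^2\le ms^2\le n/200 .
\]

\medskip
\emph{The geometric complexity is small.} Under this coupling $x_1$ is independent of $\theta$, and $\int|\nabla h_\theta|^2d\mu\le\lambda_j|\theta|^2/n$. Using $dQ_S/dQ_-\le2$, we get
\[
\E\,\GC(f,S)\le2s^2\lambda_j\,\E|\theta|^2/n\le3s^2\lambda_j\le a .
\]

\medskip
\emph{The training error is below $1/2$.} By orthonormality, $\E(h_\theta(x_1)-h_{\theta_0}(x_1))^2\le1/200$. So with probability at least $1/2$ over $(S_-,x_1)$, the conditional mean of this square is at most $1/100$. A standard Gaussian variable exceeds $2$ with probability more than $0.02$. On that event, each of $\{h_\theta(x_1)\ge1\}$ and $\{h_\theta(x_1)\le-1\}$ therefore has $Q_-$-measure at least $0.01$.

Take $\chi=\sign h_\theta(x_1)$, which is almost surely nonzero. Both $\chi$ and $T$ are nondecreasing functions of $h_\theta(x_1)$, so their covariance is always nonnegative. On the event above it is at least $10^{-4}\cdot4\tanh(s/2)\ge10^{-4}s$. By \eqref{eq:cavity},
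\[
\E\,\Emp_0(f)=\frac12-\frac12\,\E\big[y_1\sign f(x_1)\big]\le\frac12-\frac{s}{4\cdot10^4}.
\]
Since $\Risk(f)\ge1/2$ and $s^2\ge\Phi(a,m)/600$, the theorem follows.
\end{proof}

\end{document}
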